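\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newenvironment{pf}{\noindent\textit{Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.} }

\title{Minimax Impulse Control with a Limited Number\\ of Impulses:
Nonexpansive Jumps and the\\ Modulus of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the minimizing player of a finite horizon minimax
impulse control problem loses when only $n$ impulses are allowed and
there is no fixed cost. The state space is $\R^m$, $m\geq2$, with an
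arbitrary norm. We assume that the drift and the running cost are
bounded and Lipschitz, that the terminal cost is Lipschitz and bounded
from below, that the jumps are nonexpansive up to an error proportional
to their cost, that this cost obeys a relative Lipschitz bound, and that
simultaneous impulses can be merged at no extra cost. The loss is then
at most a constant times
$\inf_{0<\theta\leq1}(\rho(\theta)+1/n)/\theta$, where $\rho$ is the
modulus of smoothness of the norm. For every norm this is the exact
order of the worst case loss. If the norm is not smooth, the loss in a
given problem tends to zero but can do so arbitrarily slowly. With
expanding jumps it need not tend to zero.
\end{abstract}

\noindent\textbf{Keywords}: Impulse control; Differential games; Rate of
convergence; Nonexpansive maps; Modulus of smoothness

\section{Introduction}

This paper is about the number of impulses that are needed to play a
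minimax impulse control problem almost optimally.

In such a problem one player steers an ordinary differential equation in
order to maximize a pay-off. The other one, who minimizes, can make the
state jump and pays for each jump. Deterministic impulse control was
treated with viscosity solutions by Barles \cite{B}, and games of this
type by Yong \cite{Y}. The finite horizon minimax problem, which is
motivated by option pricing with transaction costs, was studied by El
Farouq, Barles and Bernhard \cite{EBB} and by El Asri \cite{E1}. In
\cite{E} El Asri considers state dependent jumps whose cost is positive
but may have infimum zero. He approaches the value function $v$ through
the values $q^n$ of the problems with at most $n$ impulses. This leads
to the question of how large $q^n-v$ can be.

Estimates of this difference are classical when every impulse carries a
fixed cost. In the deterministic finite horizon problem one then has
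$q^n(t,x)=v(t,x)$ for large $n$. For diffusions a rate goes back at
least to Menaldi \cite{M}. Reisinger and Zhang \cite[Proposition
4.1]{RZ} obtain a geometric rate for discounted regime switching
problems, and Perninge \cite{P} uses a bound of order $n^{-1/2}$ in a
stochastic game. These bounds rest on the fixed cost and degenerate with
it. When the infimum of the cost is zero, El Farouq \cite{EF} proves
convergence of discrete approximations for a one player problem in
infinite horizon. We know of no error estimate for $q^n$ with state
dependent jumps and no fixed cost.

The aim of this work is to give such an estimate and to prove that it is
optimal. Fix a norm on $\R^m$, $m\geq 2$. We take Lipschitz data, with
bounded drift and running cost and a terminal cost bounded from below.
We suppose that an impulse can stretch distances, and that its cost can
vary with time and state, only in proportion to that cost. We also
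suppose that two simultaneous impulses can be merged at no extra cost.
Under these assumptions, which are (A1)--(A3) below, we prove
\begin{equation}\label{rn}
0\leq q^n(t,x)-v(t,x)\leq K(x)\,r_n,\qquad
r_n=\inf_{0<\theta\leq1}\frac{\rho(\theta)+1/n}{\theta},
\end{equation}
where $\rho$ is the modulus of smoothness of the norm and $K$ is
explicit (Theorem \ref{upper}). For every norm, the largest loss over a
normalized class of problems lies between $r_n/20$ and $600\,r_n$ as
soon as $n\geq73$ (Theorem \ref{lower}). Thus the rate depends on the
shape of the unit ball, already in the plane. It is $n^{-1/2}$ for the
Euclidean norm and $n^{1/p-1}$ for the $\ell^p$ norm, $1<p\leq2$. For a
norm with a corner, such as $\ell^1$ or $\ell^\infty$, we still have
$q^n\to v$ (Theorem \ref{conv}), but the convergence can be arbitrarily
slow (Theorem \ref{slow}). Some restriction on the jumps is necessary,
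since under the assumptions of \cite{E} alone $q^n$ may fail to converge
to $v$ (Proposition \ref{gap}).

The proof of (\ref{rn}) uses control with a guide, due to Krasovskii and
Subbotin \cite{KS}. It is close to the doubling of variables by which
Crandall and Lions \cite{CL} and Souganidis \cite{S} obtain square root
error bounds for Hamilton--Jacobi equations. In those arguments the
penalization is Euclidean. Here it has to withstand an unlimited number
of jumps, so we build it from the given norm, and this is how $\rho$
enters. In the Euclidean case the mechanism of our lower bound is the
accumulation of orthogonal errors, known from Spencer's balancing game
\cite{Sp} and from online optimization with a limited number of switches
\cite{CYLK}. Rates governed by the smoothness of a norm also occur in
convex approximation \cite{DDGS}.

The plan is the following. Section 2 contains the model, the assumptions
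and two lemmas. In Section 3 we give a way of bounding $v$ from below
and we discuss the convergence of $q^n$. The estimate (\ref{rn}) is
proved in Section 4, and the lower bounds in Section 5.

\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}

Let $T>0$, $m\geq2$, and let $\|\cdot\|$ be a norm on $\R^m$. We write
$|\cdot|$ for the Euclidean norm. Let $\mathcal K$ be a nonempty compact
metric space and $E$ a nonempty set. The impulse $\xi\in E$, applied at
time $t$, costs $C(t,x,\xi)$ and moves the state from $x$ to
\[
\Gamma(t,x,\xi)=x+g(t,x,\xi).
\]
Given an initial time $t_0\in[0,T]$, let $\Omega$ be the set of
measurable controls $\tau:[t_0,T]\to\mathcal K$. An impulse control is a
finite, possibly empty, list $\mathcal S=((t_j,\xi_j))_{j\geq1}$ with
$t_0\leq t_1\leq t_2\leq\dots\leq T$. The state starts from $x$ at time
$t_0$, and between impulses it solves
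\[
\dot y(s)=f(s,y(s),\tau(s)).
\]
Impulses with the same date are applied in the order of the list. If
$y_j$ is the state just before the $j$-th impulse and $y(T^+)$ is the
state at time $T$ after all impulses, the pay-off is
\[
J(t_0,x,\mathcal S,\tau)=\int_{t_0}^T\psi(s,y(s),\tau(s))\,ds
+\sum_jC(t_j,y_j,\xi_j)+G(y(T^+)).
\]
A trajectory without impulses is called \emph{free}. When the trajectory
and the control are clear, we abbreviate the running cost on $[t,s]$ by
$\int_t^s\psi$.

\begin{defi}
A strategy is a map $\varphi$ from $\Omega$ to impulse controls such
that, whenever $\tau=\tau'$ on $[t_0,t[$, the lists $\varphi(\tau)$ and
$\varphi(\tau')$ have the same entries with dates in $[t_0,t]$. The set
of strategies is $\mathcal D_a$. The subset $\mathcal D_a^n$ consists of
those for which every list $\varphi(\tau)$ has at most $n$ entries.
\end{defi}

A strategy thus uses finitely many impulses against each control, but
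their number need not be bounded on $\Omega$. We put
\[
v(t_0,x)=\inf_{\varphi\in\mathcal D_a}\sup_{\tau\in\Omega}
J(t_0,x,\varphi(\tau),\tau),\qquad
q^n(t_0,x)=\inf_{\varphi\in\mathcal D^n_a}\sup_{\tau\in\Omega}
J(t_0,x,\varphi(\tau),\tau).
\]
Clearly $q^0\geq q^1\geq\dots\geq v$.

\subsection{Assumptions}

Let $L\geq1$, $M\geq1$ and $\lambda\geq0$ be constants. In (A1) and (A2)
the points $(s,x)$ and $(t,y)$ of $[0,T]\times\R^m$ are arbitrary, and
$d=|s-t|+\|x-y\|$.

\medskip
\noindent(A1) The functions $f$ and $\psi$ are continuous,
$\|f\|\leq M$, $|\psi|\leq M$, and for $\tau\in\mathcal K$
\[
\|f(s,x,\tau)-f(t,y,\tau)\|\leq Ld,\qquad
|\psi(s,x,\tau)-\psi(t,y,\tau)|\leq Ld.
\]
The function $G$ is $L$-Lipschitz and bounded from below, and $C\geq0$.

\medskip
\noindent(A2) For every $\xi\in E$,
\[
\|\Gamma(s,x,\xi)-\Gamma(t,y,\xi)\|\leq\|x-y\|+\lambda\,C(t,y,\xi)\,d,
\qquad C(s,x,\xi)\leq(1+\lambda d)\,C(t,y,\xi).
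\]

\noindent(A3) For all $(t,x)$ and $\xi,\xi'\in E$ there is $\xi''\in E$
such that, with $x'=\Gamma(t,x,\xi)$,
\[
\Gamma(t,x,\xi'')=\Gamma(t,x',\xi'),\qquad
C(t,x,\xi'')\leq C(t,x,\xi)+C(t,x',\xi').
\]

With $\lambda=0$, assumption (A2) says that the jumps are nonexpansive
maps independent of time and that the cost depends only on $\xi$. It
also holds, for a suitable $\lambda$, if $\inf C>0$ and $g$, $C$ are
Lipschitz in $(t,x)$ uniformly in $\xi$. Its effect is to replace the
factor exponential in the number of impulses in \cite[Lemma 1]{E} by a
factor exponential in their total cost. For $g=\xi$, $E=\R^m$ and
$C=C(\xi)$, assumption (A3) is the usual subadditivity of the cost.

\subsection{Preliminary results}

We set
\[
B(x)=G(x)-\inf G+(L+2)MT+1.
\]

\begin{lem}\label{lip}
Assume (A1) and (A2).

(i) If $\sup_\tau J(t,x,\varphi(\tau),\tau)\leq q^0(t,x)+1$, then
against every control the total cost of the impulses of $\varphi$ is at
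most $B(x)$.

(ii) The functions $q^n(t,\cdot)$ are Lipschitz on bounded sets,
uniformly in $n$ and $t$.
\end{lem}

\begin{pf}
We have $q^0(t,x)\leq MT+G(x)+LMT$, and $J$ is at least $\inf G-MT$ plus
the total impulse cost. This gives (i) and shows that all the values are
finite.

For (ii), let $0<\eps<1$ and let $\varphi\in\mathcal D_a^n$ be
$\eps$-optimal for $q^n(t,x)$. Given $\tau$, let $y$ and $y'$ be the
trajectories generated by $(\varphi(\tau),\tau)$ from $x$ and from $x'$.
The $j$-th impulse multiplies $\|y-y'\|$ by at most
$1+\lambda C(t_j,y_j,\xi_j)$. By (i) and Gronwall's lemma,
$\|y-y'\|\leq\exp(LT+\lambda B(x))\|x-x'\|$ throughout. Comparing the
two pay-offs by (A1) and (A2), and letting $\eps\to0$, we get
\[
q^n(t,x')\leq q^n(t,x)+(L+LT+\lambda B(x))\exp(LT+\lambda B(x))\|x-x'\|.
\]
Since $B$ is bounded on bounded sets, (ii) follows.
\end{pf}

The modulus of smoothness of the norm is
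\[
\rho(\theta)=\max\Big\{\tfrac12\big(\|x+\theta y\|+\|x-\theta y\|\big)-1:
\ \|x\|=\|y\|=1\Big\},\qquad\theta\geq0.
\]
We use the following standard facts (see \cite{Li} and \cite[Section
1.e]{LT}). The function $\rho$ is convex, continuous and nondecreasing,
and $\rho(0)=0$. In dimension $m\geq2$,
\begin{equation}\label{lind}
\rho(\theta)\geq\sqrt{1+\theta^2}-1,\qquad\mbox{hence}\quad
\theta^2\leq\tfrac52\rho(\theta)\quad\mbox{for }0\leq\theta\leq1 .
\end{equation}
For the $\ell^p$ norm with $1<p\leq2$ one has
$\rho(\theta)\leq\theta^p/p$. Finally, in finite dimension,
$\rho(\theta)/\theta\to0$ as $\theta\to0$ if and only if the norm is
\emph{smooth}, that is, differentiable away from the origin.

It follows that the numbers $r_n$ of (\ref{rn}) always satisfy
$r_n\geq n^{-1/2}$, that $r_n\leq2n^{1/p-1}$ for these $\ell^p$ norms,
and that $r_n\to0$ if and only if the norm is smooth. Also
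$r_{n-1}\leq2r_n$ for $n\geq2$.

We now define the penalization. Given $h>0$ and $0<\theta\leq1$, put
\begin{equation}\label{param}
\delta=\frac{Mh}{\theta},\qquad \omega=10\,\delta\rho(\theta),\qquad
\chi(r)=\frac{3\delta}2+\int_0^r\min\{1,(s/\delta-1)^+\}\,ds\quad(r\geq0).
\end{equation}
The function $\chi$ is convex, nondecreasing and $1$-Lipschitz, and
$\chi(r)\geq r$. Its derivative is $(1/\delta)$-Lipschitz and vanishes
on $[0,\delta]$. Consequently
\begin{equation}\label{Theta}
\Theta(a,z)=\chi(\|z\|)+2M\chi(|a|),\qquad(a,z)\in\R\times\R^m,
\end{equation}
is convex, and it is $1$-Lipschitz in $z$.

\begin{lem}\label{taylor}
Let $(\pi_0,\pi_1)\in\R\times(\R^m)^*$ be any subgradient of $\Theta$ at
a point $\zeta$. If $0\leq\sigma\leq h$, $|a|\leq\sigma$ and
$\|z\|\leq M\sigma$, then
\[
\Theta(\zeta+(a,z))\leq\Theta(\zeta)+\pi_0a+\pi_1(z)+\frac\sigma h\,\omega.
\]
\end{lem}

\begin{pf}
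By convexity it suffices to treat $\sigma=h$. Write $\zeta=(a_0,z_0)$,
$r=\|z_0\|$ and $r_\pm=\|z_0\pm z\|$. Since
$|r_\pm-r|\leq\|z\|\leq\delta\theta$,
\[
\chi(r_+)+\chi(r_-)-2\chi(r)\leq\chi'(r)(r_++r_--2r)+\delta\theta^2.
\]
If $r\leq\delta$, the first term on the right vanishes. If $r>\delta$,
it is at most $2r\rho(\delta\theta/r)\leq2\delta\rho(\theta)$, because
$\rho$ is convex and $\rho(0)=0$. The second difference of
$2M\chi(|\cdot|)$ with step $a$ is at most
$2Mh^2/\delta\leq2\delta\theta^2$. By (\ref{lind}),
\[
\Theta(\zeta+(a,z))+\Theta(\zeta-(a,z))-2\Theta(\zeta)
\leq\delta\,(2\rho(\theta)+3\theta^2)\leq\omega.
\]
We conclude with the inequality
$\Theta(\zeta-(a,z))\geq\Theta(\zeta)-\pi_0a-\pi_1(z)$.
\end{pf}

\section{The value function}

\subsection{A lower bound principle}

Both of our convergence results rely on the next lemma. Its variable $c$
records the impulse cost already paid. No regularity of $\Phi$ is
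required.

\begin{lem}\label{verif}
Assume (A1) and (A2). Fix $(t_0,x_0)$ and put $B=B(x_0)$. Let
$\Phi:[t_0,T]\times\R^m\times[0,B]\to\R$ have the following properties
at every $(t,y,c)$.

(i) If $\xi\in E$ and $c+C(t,y,\xi)\leq B$, then
\[
\Phi(t,y,c)\leq C(t,y,\xi)+\Phi\big(t,\Gamma(t,y,\xi),c+C(t,y,\xi)\big).
\]

(ii) For every $\eps>0$ there is a control on $[t,T]$ whose free
trajectory from $(t,y)$ satisfies
\[
\Phi(t,y,c)\leq\int_t^s\psi+\Phi(s,y(s),c)+\eps\qquad
\mbox{for all }s\in[t,T].
\]

(iii) $\Phi(T,y,c)\leq G(y)$.

\noindent Then $\Phi(t_0,x_0,0)\leq v(t_0,x_0)$.
\end{lem}

\begin{pf}
Let $0<\eps<1$ and let $\varphi$ be $\eps$-optimal for $v(t_0,x_0)$. We
construct controls $\tau_0,\tau_1,\dots$, starting from $z_0=x_0$ and
$c_0=0$. Suppose that $(t_j,z_j,c_j)$ is known. On $[t_0,t_j[$, which is
empty if $j=0$, let $\tau_j=\tau_{j-1}$. On $[t_j,T]$ let $\tau_j$ be
the control given by (ii) at $(t_j,z_j,c_j)$ with accuracy $2^{-j}\eps$.
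If $\varphi(\tau_j)$ has at most $j$ impulses, we stop. Otherwise, in
the play $(\varphi(\tau_j),\tau_j)$, let $t_{j+1}$ be the date of the
$(j+1)$-th impulse, $z_{j+1}$ the state just after it, and $c_{j+1}$ the
cost of the first $j+1$ impulses. Lemma \ref{lip}(i) gives
$c_{j+1}\leq B$. Since $\varphi$ is non-anticipative, the plays of
$\tau_j$ and $\tau_{j-1}$ coincide up to and including the $j$-th
impulse. In particular $t_{j+1}\geq t_j$.

The construction stops. If it did not, we could define $\tau\in\Omega$
by $\tau=\tau_j$ on $[t_0,t_j[$ for all $j$, with a constant value on
$[\lim t_j,T]$. Then $\varphi(\tau)$ would have at least $j$ impulses
for every $j$, which is impossible.

Suppose that it stops at $j$, so that $\varphi(\tau_j)$ has exactly $j$
impulses. Along this play we use (ii) on each of the $j+1$ intervals
into which the dates cut $[t_0,T]$, (i) at each impulse, and (iii) at
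the end. We obtain
\[
\Phi(t_0,x_0,0)\leq J(t_0,x_0,\varphi(\tau_j),\tau_j)+2\eps
\leq v(t_0,x_0)+3\eps,
\]
and $\eps$ is arbitrary.
\end{pf}

\subsection{Convergence of the approximating scheme}

\begin{theo}\label{conv}
Assume (A1) and (A2), for any norm. Then for every $t\in[0,T]$ the
functions $q^n(t,\cdot)$ decrease to $v(t,\cdot)$, uniformly on bounded
sets.
\end{theo}

\begin{pf}
Let $q=\lim q^n\geq v$. By Lemma \ref{lip}(ii), $q^n(t,\cdot)$ converges
uniformly on bounded sets, and $q(t,\cdot)$ is Lipschitz on bounded sets
uniformly in $t$. It remains to check that $\Phi(t,y,c)=q(t,y)$ has the
three properties of Lemma \ref{verif}.

Property (iii) follows from $q\leq q^0$. The minimizer can apply $\xi$
at once and then use an almost optimal strategy, so that
$q^{n+1}(t,y)\leq C(t,y,\xi)+q^n(t,\Gamma(t,y,\xi))$. This gives (i).

The minimizer can also wait until a time $s\geq t$ and then use a
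strategy which is almost optimal for the state reached. Hence the
inequality
\begin{equation}\label{wait}
q(t,y)\leq\sup_\tau\Big[\int_t^s\psi+q(s,y(s))\Big],
\end{equation}
in which the trajectories are free, holds with $q^n$ in place of $q$. It
passes to the limit because $\|y(s)-y\|\leq MT$.

To prove (ii), let $t<T$ and let $\Lambda$ be a common Lipschitz
constant of the functions $q(s,\cdot)$ on the closed ball of centre $y$
and radius $MT$. Take a partition $t=s_0<\dots<s_I=T$ of mesh $\eta$. By
(\ref{wait}) we can choose a control, one interval after the other, such
that
\[
q(t,y)\leq\int_t^{s_i}\psi+q(s_i,y(s_i))+\eta\qquad(0\leq i\leq I).
\]
Let $s\in[s_i,s_{i+1}]$. At time $s$, every free trajectory from
$(s_i,y(s_i))$ lies in that ball and within $2M\eta$ of $y(s)$. So
(\ref{wait}) yields
\[
q(s_i,y(s_i))\leq\int_{s_i}^s\psi+q(s,y(s))+2M(1+\Lambda)\eta.
\]
Taking $\eta$ small proves (ii). Therefore $q\leq v$.
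\end{pf}

The convergence $q^n\to v$ is asserted in \cite[Proposition 2(iii)]{E}
without a condition like (A2). The argument there discards the cost of
the impulses after the $n$-th but keeps their effect on the state. For
the value with at most $n$ impulses, the assertion fails in the
following example, which satisfies the assumptions of \cite{E} as well
as (A1).

\begin{pro}\label{gap}
Let $m=2$, $T=1$, $\mathcal K=\{-1,1\}$, $E=\R^2$, $\psi=0$ and
\[
f=(\tau,\sin^2x_1),\qquad g=(0,x_2),\qquad C=\exp(-|\xi|^2),\qquad
G=\exp(-x_2^2).
\]
Then $v(0,0)=0$, while $q^n(0,0)=1$ for every $n$.
\end{pro}

\begin{pf}
Write $(x_1(s),x_2(s))$ for the state. For any control, $|\dot x_1|=1$
almost everywhere, so the free trajectory has $x_2(1)>0$. At time $1$
the minimizer can double $x_2$ until $G<\eps$. This takes finitely many
impulses, and their total cost is less than $\eps$ if the $\xi_j$ are
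large. Thus $v(0,0)=0$.

On the other hand $q^n\leq q^0\leq1$. The control which changes sign at
the multiples of $\eta$ keeps $|x_1|\leq\eta$. Against it, any $n$
impulses leave $0\leq x_2(1^+)\leq2^n\eta^2$. Letting $\eta\to0$ gives
$q^n(0,0)\geq1$.
\end{pf}

\section{Rate of convergence of the approximating scheme}

\begin{theo}\label{upper}
Assume (A1), (A2) and (A3). For all $(t,x)\in[0,T]\times\R^m$ and
$n\geq2$,
\[
0\leq q^n(t,x)-v(t,x)\leq
40\,LMT(M+LT)\exp\big(2LT+2\lambda B(x)\big)\,r_n.
\]
The same bound holds if, in the definition of $q^n$, the impulses are
only allowed at the dates $t+k(T-t)/(n-1)$, $0\leq k\leq n-1$.
\end{theo}

The constant involves neither the dimension nor a lower bound for $C$,
and it does not depend on $x$ when $\lambda=0$.

\medskip
\begin{pf}
Fix the initial point $(t_0,x_0)$. If $t_0=T$, then $q^1=v$ there by
(A3). Let $t_0<T$, and put $B=B(x_0)$ and
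$\overline W=L\exp(2LT+2\lambda B)$. Since $r_{n}\leq2r_{n+1}$, it is
enough to prove, for $n\geq1$ and $0<\theta\leq1$, that
\begin{equation}\label{goal}
q^{n+1}(t_0,x_0)-v(t_0,x_0)\leq
20\,\overline WMT(M+LT)\,\frac{\rho(\theta)+1/n}{\theta},
\end{equation}
using only the dates $s_k=t_0+kh$, $0\leq k\leq n$, where
$h=(T-t_0)/n$. Let $\delta$, $\omega$ and $\Theta$ be given by
(\ref{param}) and (\ref{Theta}). We proceed in five steps.

\step{1} \emph{The game with fixed dates.} For a function $u$ on $\R^m$
which is bounded from below, define
\[
\overline N_tu(x)=\min\Big\{u(x),\
\inf_{\xi\in E}\big[C(t,x,\xi)+u(\Gamma(t,x,\xi))\big]\Big\},
\]
\[
S_ku(x)=\sup_\tau\Big[\int_{s_k}^{s_{k+1}}\psi+u(x(s_{k+1}))\Big],
\]
where $x(\cdot)$ is the free trajectory from $(s_k,x)$. Put
$u_n=\overline N_TG$ and $u_k=\overline N_{s_k}S_ku_{k+1}$ for $k<n$. By
backward induction,
\begin{equation}\label{ubound}
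\inf G-M(T-s_k)\leq u_k(x)\leq G(x)+2LM(T-s_k).
\end{equation}
At each date $s_k$, let the minimizer choose either no impulse or one
impulse so as to almost attain $\overline N_{s_k}$ at the current state.
This is a strategy in $\mathcal D_a^{n+1}$, and so
\begin{equation}\label{qu}
q^{n+1}(t_0,x_0)\leq u_0(x_0).
\end{equation}
Moreover $u_k\leq S_ku_{k+1}$ for $k<n$. By (A3), two impulses at one
date do no better than one, whence
\begin{equation}\label{obst}
u_k(x)\leq C(s_k,x,\xi)+u_k(\Gamma(s_k,x,\xi))\qquad
(0\leq k\leq n,\ \xi\in E).
\end{equation}

\step{2} \emph{The function $\Phi$.} Let $\Theta_k=\Theta$ for $k<n$,
and $\Theta_n(a,z)=\|z\|+2M|a|$. For all $k$ we have
$\Theta\geq\Theta_k\geq\Theta_n$, and $\Theta_n(a,z)\geq|a|+\|z\|$. For
$t\in[t_0,T]$ and $c\in[0,B]$ define the weight
\[
W(t,c)=L\exp\big(2L(T-t)+2\lambda(B-c)\big)\in[L,\overline W].
\]
We call \emph{guide} a pair $(k,x)\in\{0,\dots,n\}\times\R^m$, and we
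set
\[
P_{k,x}(t,y,c)=u_k(x)-W(t,c)\,\Theta_k(t-s_k,y-x),
\]
\[
\Phi(t,y,c)=\sup_{k,x}P_{k,x}(t,y,c)-(T-t)D,\qquad
D=\overline W\Big(11LMh+\frac{2\omega}h\Big).
\]
By (\ref{ubound}),
\[
u_k(x)\leq G(y)+2LM(T-t)+L\,\Theta_n(t-s_k,y-x).
\]
Hence $P_{k,x}(t,y,c)\leq G(y)+2LM(T-t)$. So $\Phi$ is finite and has
property (iii) of Lemma \ref{verif}.

\step{3} \emph{Impulses.} Let $\xi\in E$ and $c'=C(t,y,\xi)$, with
$c+c'\leq B$. Given a guide $(k,x)$, put $y'=\Gamma(t,y,\xi)$,
$x'=\Gamma(s_k,x,\xi)$ and $Z=\Theta_k(t-s_k,y-x)$. Since
$Z\geq|t-s_k|+\|y-x\|$, assumption (A2) and (\ref{obst}) give
\[
u_k(x)\leq u_k(x')+c'+\lambda c'Z,\qquad
\Theta_k(t-s_k,y'-x')\leq(1+\lambda c')Z.
\]
For the second inequality we used that $\Theta_k(a,z)$ is a
nondecreasing $1$-Lipschitz function of $\|z\|$. Also, because $W\geq1$,
\[
W(t,c)\geq(1+2\lambda c')W(t,c+c')\geq(1+\lambda c')W(t,c+c')+\lambda c'.
\]
These three inequalities imply
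$P_{k,x}(t,y,c)\leq c'+P_{k,x'}(t,y',c+c')$. Taking the supremum over
the guides, we get property (i).

\step{4} \emph{Free motion.} Fix $(t,y,c)$ with $t<T$. We claim that
every guide can be replaced, without decreasing its value $P(t,y,c)$, by
a guide $(k,x)$ with the following property: for some constant control,
the free trajectory from $(t,y)$ satisfies
\begin{equation}\label{onestep}
\int_t^{t+\sigma}\psi+P_{k,x}(t+\sigma,y(t+\sigma),c)\geq
P_{k,x}(t,y,c)-\sigma D,\qquad0\leq\sigma\leq\min\{h,T-t\}.
\end{equation}

A guide with $k=n$ has this property for any control. Indeed
$\Theta_n(s-T,y(s)-x)$ decreases at rate at least $M$, the weight is
nonincreasing in time and at least $1$, and $\psi\geq-M$.

Now let $k<n$. Put $w=W(t,c)$, $\zeta=(t-s_k,y-x)$ and
$Z=\Theta(\zeta)$, and let $(\pi_0,\pi_1)$ be a subgradient of $\Theta$
at $\zeta$. Define
\[
\mathcal H(s,z,\tau)=\psi(s,z,\tau)-w\big(\pi_0+\pi_1(f(s,z,\tau))\big),
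\qquad H=\max_{\tau\in\mathcal K}\mathcal H(t,y,\tau).
\]
The dual norm of $\pi_1$ is at most $1$ and $w\geq1$, so $\mathcal H$ is
$2wL$-Lipschitz in $(s,z)$ for the distance $d$. There are two cases.

\smallskip
\emph{First case: $H\leq-w(2LZ+5LMh+\omega/h)$.} We move the guide
forward. As $u_k\leq S_ku_{k+1}$, there is a control $\tau(\cdot)$ whose
free trajectory $x(\cdot)$ from $(s_k,x)$ satisfies
\[
u_k(x)\leq\int_{s_k}^{s_{k+1}}\psi+u_{k+1}(x^+)+h^2,\qquad
x^+=x(s_{k+1}).
\]
For $s\in[s_k,s_{k+1}]$ we have $|s-t|+\|x(s)-y\|\leq Z+2Mh$. Using
$\Theta_{k+1}\leq\Theta$ and Lemma \ref{taylor} with the increment
$(-h,x-x^+)$, we find
\begin{align*}
P_{k+1,x^+}(t,y,c)-P_{k,x}(t,y,c)
&\geq-\int_{s_k}^{s_{k+1}}\mathcal H(s,x(s),\tau(s))\,ds-h^2-w\omega\\
&\geq-h\big(H+2wLZ+4wLMh+h+w\omega/h\big)\ \geq\ 0.
\end{align*}
We replace $(k,x)$ by $(k+1,x^+)$ and start again. After at most $n$
replacements, either $k=n$ or we are in the second case.

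\smallskip
\emph{Second case: $H>-w(2LZ+5LMh+\omega/h)$.} We keep the guide and use
a constant control $\bar\tau$ with $\mathcal H(t,y,\bar\tau)=H$. Let
$Z_\sigma=\Theta(t+\sigma-s_k,y(t+\sigma)-x)$ and
$I=\int_t^{t+\sigma}\psi$. Lemma \ref{taylor} with the increment
$(\sigma,y(t+\sigma)-y)$ gives
\begin{align*}
I+w(Z-Z_\sigma)
&\geq\int_t^{t+\sigma}\mathcal H(s,y(s),\bar\tau)\,ds-\sigma w\omega/h\\
&\geq\sigma\big(H-4wLMh-w\omega/h\big)
\ \geq\ -\sigma w\big(2LZ+9LMh+2\omega/h\big).
\end{align*}
Put $\kappa=\exp(-2L\sigma)$. Then $W(t+\sigma,c)=\kappa w$ and
$2L\sigma\kappa\leq1-\kappa\leq2Lh$. Since $I\geq-M\sigma$,
\begin{align*}
I+wZ-\kappa wZ_\sigma
&=\kappa\big[I+w(Z-Z_\sigma)\big]+(1-\kappa)wZ+(1-\kappa)I\\
&\geq-\kappa\sigma w\big(9LMh+2\omega/h\big)-2LMh\sigma\ \geq\ -\sigma D.
\end{align*}
This is (\ref{onestep}), and the claim is proved.

\smallskip
Now choose a guide which attains the supremum in $\Phi(t,y,c)$ up to
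$\eps$, and apply the claim successively at the times
$t,t+h,t+2h,\dots$ which are less than $T$. We obtain a piecewise
constant control such that, for all $s\in[t,T]$,
\[
\int_t^s\psi+\sup_{k,x}P_{k,x}(s,y(s),c)\geq
\sup_{k,x}P_{k,x}(t,y,c)-\eps-(s-t)D.
\]
This is property (ii).

\step{5} \emph{Conclusion.} By Lemma \ref{verif}, and by using the guide
$(0,x_0)$,
\[
v(t_0,x_0)\geq\Phi(t_0,x_0,0)\geq u_0(x_0)-\overline W\,\Theta(0,0)-TD.
\]
We have $\Theta(0,0)\leq5M\delta=5M^2h/\theta$,
$\omega/h=10M\rho(\theta)/\theta$ and $h\leq T/n$. Therefore
\[
u_0(x_0)-v(t_0,x_0)\leq\overline WMT\Big(\frac{5M+11LT}{n\theta}
+\frac{20\rho(\theta)}{\theta}\Big).
\]
Together with (\ref{qu}) this gives (\ref{goal}).
\end{pf}

\begin{rem}\rm
Assumption (A3) serves only to count simultaneous impulses as one.
Without it, define $\overline N_t$ as the infimum over all finite chains
of impulses at time $t$. Then (\ref{obst}) still holds, and the proof
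gives the same bound for strategies which act at no more than $n$
\emph{dates}. For $q^n$ itself (A3) cannot be omitted. Take the
Euclidean norm, $f=0$, $\psi=0$, $g=\xi\in\R^m$, $G=2|x|$ and
$C=|\xi|^{1+\alpha}$ with $0<\alpha\leq1$. Then $n$ impulses of total
length $l$ cost at least $l^{1+\alpha}n^{-\alpha}$, with equality for
equal lengths. For $|x|=1$ this gives $q^n=n^{-\alpha}$ and $v=0$.
\end{rem}

\section{Optimality of the rate}

Let $\mathcal P$ be the class of problems which satisfy (A1)--(A3) for
the given norm, with $T=L=M=1$, $\lambda=0$ and $C>0$. The worst case
loss is
\[
\mathcal E_n=\sup_{\mathcal P}\ \sup_{x\in\R^m}\big(q^n(0,x)-v(0,x)\big).
\]
All our examples have the following form. The set $\mathcal K$ is a
single point, $E=\R^m$, $C=C(\xi)>0$, and
\begin{equation}\label{form}
f\equiv e,\qquad\psi=0,\qquad\Gamma(t,x,\xi)=F(x)\,b.
\end{equation}
Here $\|e\|\leq1$, $\|b\|=1$, the functions $F$ and $G\geq0$ are
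$1$-Lipschitz, and $F(F(x)b)=F(x)$. The jump is then a nonexpansive map
equal to its own square, so (A3) holds with $\xi''=\xi$ and the problem
belongs to $\mathcal P$. When a list of $j$ impulses is given, we denote
by $h_0,\dots,h_j\geq0$ the lengths of the intervals into which their
dates cut $[0,1]$.

\subsection{The worst case for an arbitrary norm}

\begin{theo}\label{lower}
For every norm on $\R^m$, $m\geq2$, and every $n\geq73$,
\[
\frac{r_n}{20}\leq\mathcal E_n\leq600\,r_n.
\]
In particular $\mathcal E_n\to0$ if and only if the norm is smooth.
\end{theo}

\begin{pf}
The upper bound follows from Theorem \ref{upper}, since
$80\exp(2)<600$. By (\ref{lind}) we have $\rho(1/6)>1/73$, so there is
$\theta\in\,]0,1/6]$ with $\rho(\theta)=1/n$. Note that
$r_n\leq2/(n\theta)$.

\step{1} \emph{Choice of the directions.} Take unit vectors $x,y$ with
$\|x+\theta y\|+\|x-\theta y\|-2=2/n$. Let $z=x-\theta y$ and
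$\nu(s)=\|z+sy\|$, and let $a\in[-1,1]$ be the right derivative of $\nu$
at $0$. Convexity gives $\theta a\leq\nu(\theta)-\nu(0)$, so
\begin{equation}\label{excess}
\nu(2\theta)-\nu(0)-2\theta a\geq\nu(2\theta)-2\nu(\theta)+\nu(0)=2/n.
\end{equation}
Put
\[
b=\frac z{\|z\|},\qquad e=\frac{y-ab}2,\qquad\gamma(s)=\|b+se\|-1.
\]
Then $\|e\|\leq1$. By homogeneity, $\|b+sy\|=1+as+o(s)$ as
$s\downarrow0$. Since $b+se=(1-as/2)b+(s/2)y$, it follows that
$\gamma(s)=o(s)$. Being convex, $\gamma$ is therefore nonnegative and
nondecreasing on $[0,\infty[$.

The number $\mu=\|z\|+2\theta a$ lies in
$[1-3\theta,1+3\theta]\subset[1/2,3/2]$, and
$z+2\theta y=\mu b+4\theta e$. Thus (\ref{excess}) reads
$\mu\gamma(4\theta/\mu)\geq2/n$, and so
\begin{equation}\label{gam}
\gamma(8\theta)\geq\frac4{3n}>\frac1{n+1}.
\end{equation}
In particular $e\neq0$. We consider the problem (\ref{form}) with
$F=G=\|\cdot\|$ and a constant cost $C\equiv\eps$, started from $(0,0)$.

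\step{2} \emph{At most $n$ impulses.} Complete the lengths $h_i$ by
zeros, so that there are $n+1$ of them. Let $R_0=0$ and
$R_{i+1}=\|R_ib+h_ie\|$. The terminal cost is $R=R_{n+1}$. As
$\gamma\geq0$ and $e\neq0$, the sequence $(R_i)$ is nondecreasing and
$R>0$. By the triangle inequality, $r\mapsto\|rb+h_ie\|-r$ is
nonincreasing. Hence
\[
R_{i+1}-R_i\geq\|Rb+h_ie\|-R=R\,\gamma(h_i/R).
\]
We sum over $i$, divide by $R$ and use Jensen's inequality to get
\[
1\geq(n+1)\,\gamma\Big(\frac1{(n+1)R}\Big).
\]
In view of (\ref{gam}) this forces $1/((n+1)R)<8\theta$. So, whatever
$\eps$ is,
\[
q^n(0,0)\geq\frac1{8(n+1)\theta}\geq\frac{n\,r_n}{16(n+1)}\geq\frac{r_n}{17}.
\]

\step{3} \emph{Many impulses.} Apply one impulse at a time
$s\in\,]0,1[$, which gives $R_1=s\|e\|>0$, and then $N$ impulses equally
spaced in $]s,1]$. By the same monotonicity, the terminal cost is at
most
\[
R_1+NR_1\,\gamma\Big(\frac1{NR_1}\Big),
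\]
which tends to $R_1\leq s$ as $N\to\infty$. The impulses cost
$(N+1)\eps$. Choosing $s$ small, then $N$ large, then $\eps$ small, we
make $v(0,0)\leq r_n/17-r_n/20$. This proves the lower bound.
\end{pf}

The maximizer has no choice in this example, whereas the upper bound was
obtained with dates fixed in advance. So neither the presence of the
opponent nor the freedom to adapt the dates changes the order of the
worst case.

\subsection{The $\ell^p$ norms}

The problem used in Theorem \ref{lower} depends on $n$. For the $\ell^p$
norms, one problem serves for all $n$. It also gives the sharp rate for
the usual regularization in which a small fixed cost is added. We write
$v_\eps$ for the value function with impulse cost $C+\eps$.

\begin{cor}
Let the norm be the $\ell^p$ norm, $1<p\leq2$. Under (A1)--(A3) we have,
uniformly for $t\in[0,T]$ and $x$ in a bounded set,
\[
0\leq q^n-v=O\big(n^{-\frac{p-1}p}\big)\quad(n\to\infty),\qquad
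0\leq v_\eps-v=O\big(\eps^{\frac{p-1}{2p-1}}\big)\quad(\eps\to0).
\]
There is a problem in $\mathcal P$ for which both orders are exact at
$(0,0)$.
\end{cor}

\begin{pf}
Put $\alpha=(p-1)/p$. The first bound follows from Theorem \ref{upper}.
The second follows from $v\leq v_\eps\leq q^n+n\eps$, with $n$ of order
$\eps^{-1/(1+\alpha)}$.

In (\ref{form}), let $b$ and $e$ be the first two vectors of the
canonical basis, $F=G=\|\cdot\|_p$ and $C=\exp(-|\xi|^2)$. The cost of
any finite list of impulses can be made arbitrarily small without
changing the trajectory. From $(0,0)$ the terminal cost is
$(\sum_ih_i^p)^{1/p}$. Hence
\[
q^n(0,0)=(n+1)^{-\alpha},\qquad v(0,0)=0,\qquad
v_\eps(0,0)=\min_{n\geq0}\big[(n+1)^{-\alpha}+n\eps\big].
\]
One of the numbers $(n+1)^{-\alpha}$ and $(n+1)\eps$ is at least
$\eps^{\alpha/(1+\alpha)}$. So
$v_\eps(0,0)\geq\eps^{\alpha/(1+\alpha)}-\eps$, and
$\alpha/(1+\alpha)=(p-1)/(2p-1)$.
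\end{pf}

\subsection{Norms which are not smooth}

For such a norm Theorem \ref{lower} excludes a rate which is uniform
over $\mathcal P$. We show that there is no rate even if the constant is
allowed to depend on the problem.

\begin{theo}\label{slow}
Suppose that the norm is not smooth, and let $(\eps_n)_{n\geq1}$ be any
sequence of positive numbers tending to $0$. There is a problem in
$\mathcal P$ such that
\[
q^n(0,0)-v(0,0)\geq\eps_n\qquad\mbox{for all large }n.
\]
\end{theo}

\begin{pf}
There are a unit vector $b$ and two distinct linear forms
$\ell_1,\ell_2$ of dual norm $1$ with $\ell_1(b)=\ell_2(b)=1$. These
forms are linearly independent, so we can choose a unit vector $e$ with
$\ell_2(e)=0$ and $\alpha:=\ell_1(e)\in\,]0,1]$.

\step{1} \emph{The problem.} For each $k\geq1$, only finitely many $n$
satisfy $2\eps_n>1/k$. Choose $d_k\in\,]0,1]$ such that
$d_k\leq\alpha/(2n)$ for all these $n$, and put
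\[
\beta(a)=\sum_{k\geq1}2^{-k-1}d_k\min\{1,(a-1/k)^+\},\qquad a\in\R.
\]
This function is nondecreasing and $\frac12$-Lipschitz. It vanishes for
$a\leq0$, it is positive for $a>0$, and
\begin{equation}\label{beta}
\beta(2\eps_n)\leq\frac{\alpha}{2n}\qquad(n\geq1).
\end{equation}
In (\ref{form}) we take
\[
F(x)=\max\{\ell_2(x),\ \ell_1(x)-\beta(\ell_1(x))\},\qquad
G=|\ell_1|,\qquad C=\exp(-|\xi|^2).
\]
The map $a\mapsto a-\beta(a)$ is $1$-Lipschitz, hence so is $F$. Also
$F(rb)=r$ for all real $r$. Thus the problem is in $\mathcal P$.
Starting from $(0,0)$, the state after the $i$-th impulse is $R_ib$,
where
\[
R_0=0,\qquad a_i=R_i+\alpha h_i,\qquad
R_{i+1}=\max\{R_i,\ a_i-\beta(a_i)\}.
\]
If there are $j$ impulses, the terminal cost is $A=a_j$.

\step{2} \emph{The value is zero.} Apply a first impulse at a time
$s\in\,]0,1[$, so that $0<R_1\leq s$. Then apply impulses at intervals
of length at most $\beta(R_1)$, the last one at time $1$. If $R_i=R_1$,
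then $a_i-\beta(a_i)\leq R_1+\alpha h_i-\beta(R_1)\leq R_1$, so
$R_{i+1}=R_1$. Therefore $A=R_1\leq s$. The impulse costs can be made
arbitrarily small, and so $v(0,0)=0$.

\step{3} \emph{At most $n$ impulses.} Let $j\leq n$. For $i<j$ we have
$a_i/2\leq a_i-\beta(a_i)\leq R_{i+1}\leq A$. It follows that
$R_{i+1}-R_i\geq\alpha h_i-\beta(2A)$, and by summation
\[
A=R_j+\alpha h_j\geq\alpha-n\beta(2A).
\]
If $A\leq\eps_n$, then (\ref{beta}) gives $A\geq\alpha/2$. Hence
$q^n(0,0)\geq\eps_n$ as soon as $\eps_n<\alpha/2$.
\end{pf}

\begin{rem}\rm
The jumps in the examples of this section are nonlinear. We do not know
the worst case rate for affine jumps which are nonexpansive in a
non-Euclidean norm.
\end{rem}

\end{document}
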